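\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Nrm}{\mathcal{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\Bd}{\mathcal{B}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}[section]

\title{A Short Proof of the Privacy-Accuracy Trade-off for\\ Differentially Private Stochastic Expectation Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the accuracy guarantee of \textit{differentially private stochastic expectation propagation (DP-SEP)}. Vinaroz and Park bound the expected KL divergence between the non-private and private Gaussian posteriors after one step of this algorithm. Their argument follows the individual eigenvalues of a random matrix on a high-probability event. We show that the mean and variance of the noisy precision matrix are enough. Expanding one square turns these two moments into a matrix inequality for the expected covariance, which controls every nonlinear term of the divergence. We recover the bound with its original constants, and it holds with certainty whenever the original probability guarantee is positive. The same proof gives a sharper bound that is valid at every noise level.
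\end{abstract}

\section{Introduction}

Stochastic expectation propagation (SEP) \citep{sep} approximates a Bayesian posterior by repeatedly refining one factor shared by all datapoints. \citet{vp} make it differentially private by clipping the natural parameters and adding Gaussian noise to them. Their main theorem (Thm.~4.1 there) measures the cost of this noise by the expected KL divergence between the two posteriors.

The difficulty is that the divergence involves the \textit{inverse} of the noisy precision matrix. The original proof whitens the perturbation, confines each of its eigenvalues to an interval by two tail bounds, and applies a scalar inequality for the reciprocal of a bounded random variable. This takes several pages of eigenvalue estimates, and some of the steps are not valid for matrices that do not commute (see Sec.~\ref{sec:comments}).

In contrast, we keep the matrix whole. The private precision matrix is bounded below by construction. Its expected inverse therefore exceeds the inverse of its mean by at most a variance term, and no event has to be excluded.

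Our contributions are the following.
\begin{itemize}
\item We give a short and complete proof of the trade-off theorem. It uses no tail bound, no truncation and no commutativity assumption.
\item We obtain a sharper bound, which has no free parameter and no failure probability.
\end{itemize}

Sec.~\ref{sec:background} sets up the model and states the two textbook inequalities we use. Sec.~\ref{sec:proof} bounds the expected covariance. Sec.~\ref{sec:kl} states the theorem and explains how its notation has to be read, and Sec.~\ref{sec:related} discusses earlier work. The substitution that completes the proof is in Appendix~\ref{app:proof}.

\section{Background}\label{sec:background}

We recall what one step of DP-SEP releases, and then two facts about Gaussian noise. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

\subsection{One step of DP-SEP}

Let $q=\Nrm(\mu_q,\Sigma_q)$ be the SEP posterior on $\mathbb{R}^d$, with natural parameters $\Lambda_q=\Sigma_q^{-1}$ and $\eta_q=\Lambda_q\mu_q$. The following is the model of \citet[Defs.~4.1 and 4.2]{vp}.

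\begin{defn}\label{defn:model}
Let $\ve\sim\Nrm(0,\sigma_1^2I)$. Independently, let $\E$ be a symmetric matrix with iid $\Nrm(0,\sigma_2^2)$ entries on and above the diagonal. Given $\rho>0$, the DP-SEP posterior $p=\Nrm(\mu_p,\Sigma_p)$ has natural parameters
\[
\eta_p=\eta_q+\ve,\qquad
\Lambda_p=\Lambda_q+\E+A,\qquad
A=\bigl(\rho-\lambda_{\min}(\Lambda_q+\E)\bigr)I .
\]
\end{defn}

Their convention $A=0$ for $\sigma_2=0$ is the case $\rho=\lambda_{\min}(\Lambda_q)$. We always have $\Lambda_p\succeq\rho I$, and $\Lambda_p$ grows at most linearly in $\E$, so all expectations below are finite.

\subsection{Two Gaussian inequalities}

Write $\E=\sigma_2\sum_k\gamma_kB_k$, where $\gamma$ is a standard Gaussian vector indexed by the pairs $k=(i,j)$ with $i\le j$, and $B_k$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Then $\|\E\|_F^2\le2\sigma_2^2\|\gamma\|_2^2$ and $\Ex[\E^2]=d\sigma_2^2I$. The matrix variance statistic is $v(\E)=\|\sum_k\sigma_2^2B_k^2\|=d\sigma_2^2$.

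The first fact is the expectation bound for a Gaussian series of symmetric $d\times d$ matrices \citep[Thm.~4.6.1]{tropp}:
\begin{equation}\label{eq:tropp}
\Ex\,\lambda_{\max}(\pm\E)\le s:=\sqrt{2v(\E)\log d}.
\end{equation}
The second is the Gaussian Poincar\'e inequality \citep[Sec.~3.7]{blm}, in the form
\begin{equation}\label{eq:poincare}
\Var f(\gamma)\le L^2\quad\text{for every $L$-Lipschitz function $f$.}
\end{equation}

\section{Our proof: two moments of the precision matrix}\label{sec:proof}

\begin{center}
\begin{tabular}{|c|l|}
\hline
$\lambda_1\le\dots\le\lambda_d$ & Eigenvalues of $\Lambda_q$\\ \hline
$u_1,\dots,u_d$ & Corresponding orthonormal eigenvectors\\ \hline
$G$ & $\Lambda_q+(\rho-\lambda_1)I$, the value of $\Lambda_p$ at $\E=0$\\ \hline
$g_i$ & $\lambda_i-\lambda_1+\rho$, the eigenvalues of $G$\\ \hline
$\bar\Lambda$ & The mean $\Ex\Lambda_p$\\ \hline
$Z$ & The fluctuation $\Lambda_p-\bar\Lambda$\\ \hline
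\end{tabular}
\end{center}

In this section we bound the mean and the variance of $\Lambda_p$, and deduce a bound on $\Ex\Sigma_p$.

\subsection{Mean and variance}

\begin{prop}\label{prop:mean}
We have $\bar\Lambda=\Lambda_q+\alpha I$ with $\rho-\lambda_1\le\alpha\le\rho-\lambda_1+s$.
\end{prop}
\begin{proof}
Since $\E$ is centered, the identity holds with $\alpha=\rho-\Ex\lambda_{\min}(\Lambda_q+\E)$. The Rayleigh quotient gives
\[
\lambda_1-\lambda_{\max}(-\E)\le\lambda_{\min}(\Lambda_q+\E)\le\lambda_1+u_1^\top\E u_1 .
\]
Take expectations and use eq.~\ref{eq:tropp}.
\end{proof}

\begin{prop}\label{prop:var}
We have $\Ex Z^2\preceq2s^2I$.
\end{prop}
\begin{proof}
Adding a multiple of $I$ to $\E$ does not change $\Lambda_p$, so we may compute $\Lambda_p$ from the traceless matrix $F=\E-\frac1d(\Tr\E)I$. Thus $Z=F-(f-\Ex f)I$, where
\[
f=\lambda_{\min}(\Lambda_q+F)=\min_{\|x\|_2=1}\Bigl\{x^\top\Lambda_qx+\Tr\bigl[\E\,(xx^\top-\tfrac1dI)\bigr]\Bigr\}.
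\]
Since $\|xx^\top-\frac1dI\|_F^2=1-\frac1d$, each function in the minimum is $L$-Lipschitz in $\gamma$ with $L^2=2(1-\frac1d)\sigma_2^2$, and hence so is $f$. Since $\Ex[(\Tr\E)\E]=\sigma_2^2I$ and $\Ex(\Tr\E)^2=d\sigma_2^2$, we have $\Ex F^2=(d-\frac1d)\sigma_2^2I$. By eq.~\ref{eq:poincare},
\[
\Ex Z^2\preceq2\,\Ex F^2+2\Var(f)I\preceq2\bigl(d+2-\tfrac3d\bigr)\sigma_2^2I .
\]
It remains to check that $d+2-\frac3d\le2d\log d$. For $d=1,2$ this reads $0\le0$ and $\frac52\le4\log2$, and for $d\ge3$ the left side is at most $2d$.
\end{proof}

\subsection{Expected covariance}

\begin{prop}\label{prop:cov}
We have $\Ex\Sigma_p\preceq G^{-1}+\frac{2s^2}{\rho}G^{-2}$.
\end{prop}
\begin{proof}
As $\Sigma_p=\Lambda_p^{-1}\preceq\rho^{-1}I$,
\begin{equation}\label{eq:square}
\bar\Lambda\Sigma_p\bar\Lambda=(\Lambda_p-Z)\Sigma_p(\Lambda_p-Z)=\Lambda_p-2Z+Z\Sigma_pZ\preceq\Lambda_p-2Z+\rho^{-1}Z^2 .
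\end{equation}
Take expectations, apply Prop.~\ref{prop:var}, and multiply by $\bar\Lambda^{-1}$ on the left and right. This gives $\Ex\Sigma_p\preceq\bar\Lambda^{-1}+\frac{2s^2}{\rho}\bar\Lambda^{-2}$. By Prop.~\ref{prop:mean}, $\bar\Lambda$ has the same eigenvectors as $G$, with eigenvalues $\lambda_i+\alpha\ge g_i>0$. The claim follows.
\end{proof}

\subsection{Comments on the proof}\label{sec:comments}

\paragraph{What does eq.~\ref{eq:square} replace?}
\citet{vp} study the eigenvalues $X_i$ of $I+\Lambda_q^{-1/2}(\E+A)\Lambda_q^{-1/2}$. They derive high-probability bounds $h\le X_i\le H$ and a lower bound on $\Ex X_i$, and then use $\Ex[1/X_i]\le(h+H-\Ex X_i)/(hH)$. None of these steps is needed here.

Avoiding them also closes two gaps. First, the reciprocal inequality requires bounds that hold almost surely. Second, their estimates use the rule $\lambda_i(\Lambda_q^{-1/2}Y\Lambda_q^{-1/2})=\lambda_i(Y)/\lambda_i(\Lambda_q)$, which fails in general. For $\Lambda_q=\operatorname{diag}(1,4)$ and $Y=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, its left side is $\pm\frac12$, while its right side has modulus $1$ or $\frac14$.

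\paragraph{Why remove the trace?}
This only serves to keep the original constants when $d\le2$. For $d\ge3$, the proof of Prop.~\ref{prop:var} works with $\E$ in place of $F$, because $d+2\le2d\log d$.

\section{Quantitative analysis: the KL bound}\label{sec:kl}

We now state the trade-off, after naming the expression that appears in it.

\begin{defn}\label{defn:bound}
Let $\va=\Lambda_q^{-1}\eta_q$ and $b_i=u_i^\top\Lambda_q^{-1/2}\eta_q$. For positive numbers $K_1,\dots,K_d$, set
\begin{align*}
\Bd(K)=\frac12\biggl[&(\rho-\lambda_1+s)\bigl(\Tr\Lambda_q^{-1}+\va^\top\va\bigr)-\eta_q^\top\Lambda_q^{-1}\eta_q\\
&+\sum_{i=1}^db_i^2K_i+\sigma_1^2\lambda_{\max}(\Sigma_q)\sum_{i=1}^dK_i+\sum_{i=1}^d\log K_i\biggr].
\end{align*}
\end{defn}

\begin{thm}[Privacy-accuracy trade-off]\label{thm:main}
Let $p$ and $q$ be as in Def.~\ref{defn:model}.
\begin{enumerate}
\item[(i)] For all $\rho>0$ and $\sigma_1,\sigma_2\ge0$,
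\[
\Ex_\ve\Ex_\E D_{kl}[q\|p]\le\Bd(\kappa),\qquad\text{where }\kappa_i=\frac{\lambda_i(g_i+2s^2/\rho)}{g_i^2}.
\]
\item[(ii)] \textup{\citep[Thm.~4.1]{vp}} For $M>0$, put
\[
h_i=1+\frac{-2M-\lambda_1+\rho}{\lambda_i},\quad
H_i=1+\frac{2M-\lambda_1+\rho}{\lambda_i},\quad
K_i=\frac{h_i+H_i-1+\frac{\lambda_1+s-\rho}{\lambda_i}}{h_iH_i}.
\]
For every $M$ for which $\Bd(K)$ is defined, the inequality
\[
\Ex_\ve\Ex_\E D_{kl}[q\|p]\le\Bd(K)
\]
holds with probability at least $\pi_M=1-d\exp\bigl(-M^2/(2v(\E))\bigr)$, where $\pi_M=1$ if $v(\E)=0$. In fact, it holds with certainty whenever $\pi_M>0$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:proof}. In outline, the closed form of the divergence has a part that is linear in $\Lambda_p$, which Prop.~\ref{prop:mean} handles, and three terms that are concave and increasing in $\Sigma_p$, which Prop.~\ref{prop:cov} handles together. This gives (i), and (ii) follows from $\kappa_i\le K_i$.

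Three points about the original statement need care. First, it is printed for any $M>0$. For $M\ge\rho/2$, however, its right side contains a division by zero or the logarithm of a negative number, so these values carry no claim.

Second, it writes $\va\va^\top$ for the scalar $\va^\top\va$, and it pairs the $i$-th coordinate of $\Lambda_q^{-1/2}\eta_q$ with $\lambda_i$ without naming a basis. We take coordinates in the eigenbasis of $\Lambda_q$, which are the usual ones for a mean-field posterior. This reading is necessary: with standard coordinates and a non-diagonal $\Lambda_q$, the inequality can fail (Appendix~\ref{app:discussion}).

Third, both sides of the inequality are deterministic, since the noise has been averaged out. One could instead read the probability as asking for an expectation conditioned on $\|\E\|\le M$. Our proof covers that reading too (Appendix~\ref{app:discussion}).

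Finally, (ii) has content only if $\rho>2s$, whereas (i) also allows small $\rho$. With $N$ datapoints, DP-SEP uses $\sigma_1$ and $\sigma_2$ proportional to $1/N$. For fixed $q$ and $\rho=\lambda_1$, we have $\kappa_i=1+2s^2/(\lambda_1\lambda_i)$, and the bound in (i) is $O(1/N)$.

\section{Related Work}\label{sec:related}

The closest work is that of \citet{vp}, and we know of no other proof of their theorem. We keep their closed-form expansion of the divergence and their idea of applying Jensen's inequality to the logarithmic term. The two estimates in Prop.~\ref{prop:mean} are also theirs, and we have proved them again above. The new part is the treatment of the inverse through Props.~\ref{prop:var} and~\ref{prop:cov}.

The tools in that part are classical. Bounding the variance of an extreme eigenvalue through its Lipschitz constant is a textbook method \citep{blm}. The identity in eq.~\ref{eq:square} is the second-order resolvent expansion with exact remainder, a version of which \citet{rhee} use for volume-sampled least squares. The gap between an expected inverse and the inverse of the expectation is studied as \textit{inversion bias} by \citet{derezinski}.

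Within private Bayesian inference, \citet{foulds} show for conjugate exponential families that the expected divergence, taken in the opposite direction, vanishes asymptotically. \citet{honkela} add symmetric Gaussian noise to a matrix that is then inverted, in a sparse Gaussian process model. They use a deterministic diagonal shift and estimate the effect of the noise by linearization.

\section{Conclusions and future work}

We have derived the privacy-accuracy trade-off of DP-SEP from the mean, the variance and the spectral lower bound of the private precision matrix. The tail parameter $M$ and the failure probability turn out to be unnecessary. Like the original theorem, our result concerns a single update and leaves out the effect of clipping. It would be interesting to carry Prop.~\ref{prop:cov} through a full run of the algorithm.

\appendix
\begin{center}
{\LARGE\textbf{Appendix}}
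\end{center}

\section{Proof of Thm.~\ref{thm:main}}\label{app:proof}

\begin{proof}
\textbf{Part (i):}
Since $\mu_q=\va$ and $\mu_p=\Sigma_p\eta_p$, the formula for the divergence between two Gaussians reads
\[
2D_{kl}[q\|p]=\Tr(\Lambda_p\Lambda_q^{-1})-d+\va^\top\Lambda_p\va-2\va^\top\eta_p+\eta_p^\top\Sigma_p\eta_p+\log\det(\Lambda_q\Sigma_p).
\]
Put $S=\Ex\Sigma_p$ and take expectations. Using $\Ex\Lambda_p=\Lambda_q+\alpha I$, the independence of $\ve$ and $\E$, and the concavity of $\log\det$, we get
\begin{equation}\label{eq:kl}
2\,\Ex D_{kl}[q\|p]\le\alpha\bigl(\Tr\Lambda_q^{-1}+\va^\top\va\bigr)-\eta_q^\top\Lambda_q^{-1}\eta_q+\eta_q^\top S\eta_q+\sigma_1^2\Tr S+\log\det(\Lambda_qS).
\end{equation}
Prop.~\ref{prop:mean} gives $\alpha\le\rho-\lambda_1+s$. Prop.~\ref{prop:cov} says that $S\preceq\sum_i(\kappa_i/\lambda_i)u_iu_i^\top$, so
\[
\eta_q^\top S\eta_q\le\sum_ib_i^2\kappa_i,\qquad
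\Tr S\le\lambda_{\max}(\Sigma_q)\sum_i\kappa_i,\qquad
\log\det(\Lambda_qS)\le\sum_i\log\kappa_i .
\]
Substituting in eq.~\ref{eq:kl} proves (i).

\textbf{Part (ii):}
We have $h_i=(g_i-2M)/\lambda_i$ and $H_i=(g_i+2M)/\lambda_i$, so
\[
K_i=\frac{\lambda_i(g_i+s)}{g_i^2-4M^2}.
\]
As $\min_ig_i=\rho$, the bound $\Bd(K)$ is defined exactly when $2M<\rho$. If $\pi_M\le0$ there is nothing to prove. Otherwise $s<M<\rho/2$, so $2s^2/\rho\le s$ and $\kappa_i\le K_i$. Since $\Bd$ is increasing in each argument, (ii) follows from (i).
\end{proof}

\subsection{Discussion of the statement}\label{app:discussion}

The two observations below are not used in the proof above.

\paragraph{The basis for $b_i$.}
Take $d=2$, $(\lambda_1,\lambda_2)=(2,3)$, $u_1=(1,1)^\top/\sqrt2$, $\eta_q=\sqrt2\,u_1$ and $\rho=1$. Let $\sigma_1=\sigma_2\to0$ with $M=\sqrt{\sigma_2}$. Then $\pi_M\to1$, $(K_1,K_2)\to(2,\frac32)$ and $\Lambda_p\to G$. By dominated convergence, the two sides of (ii) have the same limit, term by term. In particular, $\eta_q^\top S\eta_q$ and $\sum_ib_i^2K_i$ both tend to $2$. If the $b_i$ were instead the standard coordinates of $\Lambda_q^{-1/2}\eta_q=u_1$, the sum would tend to $\frac74$ for either ordering of the eigenvalues. The inequality would then be false for small noise.

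\paragraph{Conditioning on $\|\E\|\le M$.}
This event is a symmetric convex set of positive measure in the variable $\gamma$. A standard Gaussian vector conditioned on such a set is centered and still satisfies eq.~\ref{eq:poincare} \citep{bl}. Moreover, such conditioning does not increase the expectation of any convex function \citep{harge}. Applied to $\lambda_{\max}(\pm\E)$ and to $\|Fx\|_2^2$ for fixed $x$, this preserves eq.~\ref{eq:tropp} and the inequality $\Ex F^2\preceq(d-\frac1d)\sigma_2^2I$. We used nothing else about the law of $\E$. Hence Thm.~\ref{thm:main} also holds, with the same constants, for the conditional expectation.

\end{document}
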